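# A Sharp Covariance Condition for Forecasting the Expected Shortfall of a Quasi-Associated Series from Its Whole Past

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the one-step expected shortfall of a stationary quasi-associated series given its whole past, when the covariance coefficient is bounded by a nonincreasing sequence $(\lambda_k)$. The series takes values in a compact subset of a Hilbert space. Its predictive law has a given modulus of continuity in the supremum norm of the history, which is automatic if there are finitely many values. We prove that uniformly consistent forecasts exist for every such class if and only if
$$\sum_{k\ge1}k^{-2}\log^+(1/\lambda_k)=\infty .$$
When the sum diverges, a double kernel estimator with a growing window succeeds, with an explicit error bound. When it converges, no estimator is uniformly consistent, even over real, finite-valued, weakly associated series. Thus the decay $e^{-k/\log k}$ is sufficient, whereas $e^{-k/\log^2k}$ is not. Divergence also forces the series to be a factor of an i.i.d. sequence.

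**Keywords:** expected shortfall regression; quasi-associated process; weak association; functional time series; kernel method; minimax lower bound; Bernoulli shift

**MSC:** 62M20; 62G05; 62R10; 60G10; 60E15

## 1. Introduction

The Expected Shortfall (ES) that matters to a risk manager is conditional on everything observed so far. Kernel estimators condition on a chosen regressor instead. They were studied by Cai and Wang [1] for vector regressors and by Ferraty and Quintela-del-Río [2] for curves, under strong mixing. Ait-Hennani et al. [3] replaced mixing by quasi-association [4,5], with an exponentially decreasing covariance coefficient. In their application the regressor consists of the last $R$ returns, and values of $R$ from 3 to 90 are compared. The attraction of quasi-association is that dependence can be read from covariances. This raises a basic question. Do small covariances at long lags guarantee that the remote past can be discarded, and that the ES given the whole past can be learned?

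Existing results do not answer it. There are forecasts of the predictive law that are consistent in mean for each fixed stationary ergodic process (Ornstein [6]; Morvai et al. [7]), but they carry no guarantee at any given sample size. Guarantees are obtained by assuming that the regression function forgets the remote past, as in Hong and Linton [8], or that the mutual information between past and future is bounded, as in Sharan et al. [9]. Covariance inequalities do not directly control information, since two long blocks can share much information while all their bounded functions are nearly uncorrelated. This is known as data hiding. Brandão and Horodecki [10] overcame it for pure quantum states on a line with exponentially decaying correlations. The same obstacle appears in Ornstein's question of which mixing sequences are Bernoulli; see Bradley [11, Section 2.7] for the positive results of Martin and Strittmatter under fast mixing rates.

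The main goal of this paper is to find the exact covariance condition for a uniform guarantee. For series with compact range and equicontinuous predictive laws, it is
$$\sum_{k\ge1}\frac{\log^+(1/\lambda_k)}{k^2}=\infty. \tag{1}$$
The exponential decay assumed in [3] satisfies (1). No polynomial or stretched exponential decay does. For this problem, exponential decay is therefore close to necessary.

Both directions come from one count. At scale $g$, quasi-association makes a block of length of order $\log(1/\lambda_g)$ nearly independent of everything at distance $g$ from it. Under (1), such blocks exhaust the time axis by a Cantor construction. If (1) fails, we can add noise of entropy of order $\log(g/\lambda_g)$ to each interval of every dyadic length $g$, at a small total cost. This noise hides a predictable signal from all covariances without destroying it. Its building blocks are the small-bias distributions of Naor and Naor [12], used as masks in the manner of Dodis and Smith [13].

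Section 2 describes the framework and the estimator. Section 3 gives the main results, and Section 4 constructs the series used in the lower bound. Section 5 concludes. The lemmas are proved in Appendix A.

## 2. Methodology

### 2.1. The Quasi-Associated Functional Time Series Framework

Let $(Z_i)_{i\in\mathbb Z}$ be a strictly stationary, square integrable sequence in a separable real Hilbert space $\mathcal H$ with orthonormal basis $(e_k)$. Write $Z_i^k=\langle Z_i,e_k\rangle$, $Z_I=(Z_i)_{i\in I}$ and
$$\lambda_{i,j}=\sum_{k,l}|\mathrm{Cov}(Z_i^k,Z_j^l)|.$$
The sequence is *quasi-associated* [4,5] if, for every $d$ and all disjoint finite $I,J\subset\mathbb Z$,
$$|\mathrm{Cov}(f(Z_I),g(Z_J))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I,\,j\in J}\ \sum_{k,l\le d}|\mathrm{Cov}(Z_i^k,Z_j^l)|.$$
Here $f,g$ are bounded functions of the first $d$ coordinates of their arguments, Lipschitz for the $\ell^1$ norm. Projecting and letting $d\to\infty$ gives
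$$|\mathrm{Cov}(f(Z_I),g(Z_J))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I,\,j\in J}\lambda_{i,j} \tag{2}$$
for all bounded functions that are Lipschitz for the distance $\sum_i\|z_i-z_i'\|$.

A real sequence is *weakly associated* [14] if $\mathrm{Cov}(f(Z_I),g(Z_J))\ge0$ for disjoint finite $I,J$ and bounded, coordinatewise nondecreasing $f,g$. Such sequences are quasi-associated [4]. We regard them as $\mathcal H$-valued by identifying $\mathbb R$ with $\mathbb Re_1$.

### 2.2. Model and Estimator

The next loss is $Y_n=\ell(Z_{n+1})$, where $\ell:\mathcal H\to\mathbb R$ is known and 1-Lipschitz. For real sequences we take $Y_n=Z_{n+1}$. Fix $p\in(0,1)$. For a law $\nu$ with quantile function $F_\nu^{-1}$, put
$$ES_p(\nu)=\frac1p\int_{1-p}^1F_\nu^{-1}(u)\,du .$$
For $1\le R\le\infty$, let $\nu_{n,R}$ be the conditional law of $Y_n$ given $(Z_i)_{n-R<i\le n}$, and let
$$CES_{n,R}=ES_p(\nu_{n,R}).$$
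We observe $Z_1,\dots,Z_n$. The targets are $CES_{n,n}$, which uses the observed history, and $CES_{n,\infty}$, which uses the infinite one. The Wasserstein distance $\mathcal W(\nu,\nu')=\int_0^1|F_\nu^{-1}-F_{\nu'}^{-1}|$ is jointly convex under mixtures, and
$$|ES_p(\nu)-ES_p(\nu')|\le \mathcal W(\nu,\nu')/p. \tag{3}$$

Suppose that $Z_0$ lies in a compact set $\mathcal S$. Given a bandwidth $h>0$, choose $z_1,\dots,z_q\in\mathcal S$, with $q\ge2$, such that every point of $\mathcal S$ is within $h$ of one of them. With $K(t)=\min\{1,(2-t)_+\}$, define
$$\varphi_c(z)=\frac{K(\|z-z_c\|/h)}{\max\{1,\sum_{c'}K(\|z-z_{c'}\|/h)\}},\qquad 1\le c\le q .$$
These weights sum to one on $\mathcal S$. For a finite window length $R$, the regressor is $X_i=(Z_{i-R+1},\dots,Z_i)$. For $\mathbf c\in\{1,\dots,q\}^R$, put $\varphi_{\mathbf c}(X_i)=\prod_{t=1}^R\varphi_{c_t}(Z_{i-R+t})$ and
$$\widehat P(\mathbf c,c)=\frac1{n-R}\sum_{i=R}^{n-1}\varphi_{\mathbf c}(X_i)\varphi_c(Z_{i+1}),\qquad 
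\widehat\mu_{\mathbf c}=\frac{\sum_c\widehat P(\mathbf c,c)\,\delta_{\ell(z_c)}}{\sum_c\widehat P(\mathbf c,c)} .$$
If the denominator vanishes, take $\widehat\mu_{\mathbf c}=\delta_{\ell(z_1)}$. The double kernel estimator is
$$\widehat{CES}_n=ES_p(\widehat\nu),\qquad \widehat\nu=\sum_{\mathbf c}\varphi_{\mathbf c}(X_n)\,\widehat\mu_{\mathbf c}. \tag{4}$$

## 3. Main Results

Throughout, $(\lambda_k)_{k\ge1}$ is a nonincreasing sequence of positive numbers, and $\omega$ is a nonnegative nondecreasing function with $\omega(0+)=0$. We consider the following hypotheses.

**(H1)** $(Z_i)$ is stationary and quasi-associated, and $\sum_{|i|\ge k}\lambda_{0,i}\le\lambda_k$ for all $k\ge1$.

**(H2)** $Z_0$ takes values in a compact set $\mathcal S$, of diameter $\Delta$.

**(H3)** The law $\nu^x$ of $Y_0$ given $(Z_i)_{i\le0}=x$ satisfies, for all $x,x'$ in a set of full measure,
$$\mathcal W(\nu^x,\nu^{x'})\le\omega\Big(\sup_{i\le0}\|x_i-x_i'\|\Big).$$

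Let $\mathcal P=\mathcal P(\lambda,\mathcal S,\ell,\omega)$ be the class of laws satisfying (H1)–(H3). For finite $\mathcal S\subset[0,1]$, let $\mathcal A(\lambda,\mathcal S)$ be the class of weakly associated $\mathcal S$-valued sequences satisfying (H1). Finally, put
$$\psi(k)=\min\{k,\log^+(1/\lambda_k)\},\qquad \Psi(R)=\sum_{k\le R}\frac{\psi(k)}{k^2}.$$
Condition (1) is equivalent to $\Psi(\infty)=\infty$. Indeed, either the two series eventually have the same terms, or $\psi(k)=k$ infinitely often. In the second case both diverge, since each such $k$ gives $\sum_{k\le i<2k}\psi(i)/i^2\ge1/4$.

*Comments on the hypotheses.*

Hypothesis (H1) is the dependence assumption of [3] with a general rate. Hypothesis (H3) gives all lags the same weight, so it does not assume that the past is forgotten. For finite $\mathcal S$ it always holds, with $\omega(t)=\Delta\mathbb 1\{t\ge t_0\}$, where $t_0$ is the smallest distance between points of $\mathcal S$. Hence each $\mathcal A(\lambda,\mathcal S)$ is contained in some $\mathcal P$. No small-ball condition is needed.

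**Theorem 1.** *Fix $p\in(0,1)$. The following statements are equivalent.*

*(i) Condition (1) holds.*

*(ii) For every $(\mathcal S,\ell,\omega)$, $\ \sup_{\mathcal P}\mathbb E|CES_{0,R}-CES_{0,\infty}|\to0$ as $R\to\infty$.*

*(iii) For every $(\mathcal S,\ell,\omega)$, there are $h_n$ and $R_n$ for which the estimator (4) satisfies $\sup_{\mathcal P}\mathbb E|\widehat{CES}_n-CES_{n,R'}|\to0$, both for $R'=n$ and for $R'=\infty$.*

*(iv) For every finite $\mathcal S\subset[0,1]$, there are estimators $T_n=T_n(Z_1,\dots,Z_n)$ with $\sup_{\mathcal A(\lambda,\mathcal S)}\mathbb E|T_n-CES_{n,n}|\to0$.*

This follows from the next two results.

**Theorem 2.** *Under (H1)–(H3), there is a constant $C$, depending only on $\Delta,q,h,\lambda_1$, with the following property. Put*
$$\varepsilon(h,R)=\omega(4h)+2h+C\exp\Big(-\frac{\Psi(R)}{96\log q}\Big).$$
*Then $\mathbb E|CES_{0,R}-CES_{0,\infty}|\le2\varepsilon(h,R)/p$. Moreover, for $1\le R\le n/2$ and $R'\in\{n,\infty\}$,*
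$$\mathbb E|\widehat{CES}_n-CES_{n,R'}|\le\frac1p\Big\{\varepsilon(h,R)+Cq^R\Big(\frac{R^2}{n}\Big)^{1/4}\Big\}. \tag{5}$$

For example, suppose that $\mathcal S$ has $q$ points and $\lambda_k=O(e^{-ak})$. Take a fixed small $h$ and $R=\lfloor\log n/(8\log q)\rfloor$. The quantization in the proof is then exact, so the terms $\omega(4h)+2h$ disappear. The error is $O\big((\log n)^{-\min(a,1)/(96\log q)}\big)$.

**Theorem 3.** *Suppose that (1) fails, and fix $p\in(0,1)$. There are a finite set $\mathcal S\subset[0,1]$ and $c>0$ such that, both for $R'=n$ and for $R'=\infty$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal A(\lambda,\mathcal S)}\mathbb E|T_n-CES_{n,R'}|\ge c .$$
*Moreover, $\sup_{\mathcal A(\lambda,\mathcal S)}\mathbb E|CES_{0,R}-CES_{0,\infty}|\ge c$ for every finite $R$.*

Bernoulli shifts are a standard source of weakly dependent models. Under (1), there are no other quasi-associated models.

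**Theorem 4.** *Under (H1) and (1), there are an i.i.d. sequence $(\epsilon_i)$ and a measurable map $\Phi$ such that $(Z_i)$ has the law of $\big(\Phi((\epsilon_{i+k})_{k\in\mathbb Z})\big)_{i\in\mathbb Z}$.*

The proofs use a randomized quantization. Given $(Z_i)$, draw the $Q_i$ independently, with $\mathbb P(Q_i=c\mid Z)=\varphi_c(Z_i)$. Then $\|Z_i-z_{Q_i}\|\le2h$. Let $\mathbf Q_n=(Q_{n-R+1},\dots,Q_n)$, and let $\mu_{\mathbf c}$ be the law of $\ell(z_{Q_{n+1}})$ given $\mathbf Q_n=\mathbf c$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Lemma 1.** *Under (H1) and (H2), put $\Lambda=2q/h$. For disjoint $I,J$ and events $A\in\sigma(Q_I)$, $B\in\sigma(Q_J)$,*
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\Lambda^2\sum_{i\in I,\,j\in J}\lambda_{i,j}.$$

**Lemma 2.** *Let $(Q_i)$ be any stationary sequence with $q\ge2$ values. Suppose that*
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\Lambda^2m\lambda_g \tag{6}$$
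*whenever $B$ depends on an interval of $m$ sites and $A$ on the sites at distance at least $g$ from it. Then*
$$\mathsf H(Q_1\mid Q_{-R+1},\dots,Q_0)-\mathsf H(Q_1\mid Q_i,\,i\le0)\le3(\log q+2\Lambda)\exp\Big(-\frac{\Psi(R)}{48\log q}\Big).$$
*If (1) holds, then $(Q_i)$ is also very weak Bernoulli.*

**Lemma 3.** *Under (H1) and (H2), let $\bar\nu=\sum_{\mathbf c}\varphi_{\mathbf c}(X_n)\mu_{\mathbf c}$. For $R\le n/2$, $\ \mathbb E\mathcal W(\widehat\nu,\bar\nu)\le Cq^R(R^2/n)^{1/4}$.*

**Proof of Theorem 2.** Let $\mathcal Q=\sigma(Q_i,\,i\le n)$. Let $\tilde\nu$ and $\tilde\mu$ be the laws of $Y_n$ and of $\ell(z_{Q_{n+1}})$ given $\mathcal Q$. Then $\mathcal W(\tilde\nu,\tilde\mu)\le2h$.

Given $(Z_i)_{i\le n}$, the loss $Y_n$ is independent of $\mathcal Q$, so $\tilde\nu=\mathbb E[\nu_{n,\infty}\mid\mathcal Q]$. Two copies of $(Z_i)_{i\le n}$ drawn independently given $\mathcal Q$ are within $4h$ in the supremum norm. By (H3) and convexity, $\mathbb E\mathcal W(\tilde\nu,\nu_{n,\infty})\le\omega(4h)$.

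Lemma 1 gives (6). Lemma 2 and Pinsker's inequality then give
$$\mathbb E\mathcal W(\mu_{\mathbf Q_n},\tilde\mu)\le C\exp\{-\Psi(R)/(96\log q)\}.$$
Since $\bar\nu=\mathbb E[\mu_{\mathbf Q_n}\mid Z]$, these three bounds and convexity yield
$$\mathbb E\mathcal W(\bar\nu,\nu_{n,\infty})\le\varepsilon(h,R).$$
Now $\bar\nu$ is a function of $X_n$. Conditioning on the last $R'$ observations shows that the same bound holds for $\nu_{n,R'}$, for every $R'\ge R$. Both assertions follow from (3), the triangle inequality and Lemma 3. □

**Proof of Theorem 1.** Assume (i). For fixed $h$ and $R_n=\lfloor\log n/(8\log q)\rfloor$, the right side of (5) tends to $(\omega(4h)+2h)/p$. Letting $h_n\to0$ slowly enough gives (iii), and (ii) follows in the same way. Statement (iii) implies (iv). By Theorem 3, proved in Section 4, each of (ii) and (iv) implies (i). □

**Proof of Theorem 4.** Let $(\chi_k)$ be a sequence listing each function $z\mapsto\min(1,\|z-y\|)$ infinitely often, where $y$ runs over a countable dense subset of $\mathcal H$. Given $Z$, draw independent bits $Q_{i,k}$ with means $\chi_k(Z_i)$. For each $d$, the sequence $\big((Q_{i,k})_{k\le d}\big)_i$ satisfies (6) with $\Lambda=2d$, by the proof of Lemma 1. By Lemma 2 it is very weak Bernoulli.

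We use two theorems of Ornstein [15,16]. A finite-valued very weak Bernoulli sequence is isomorphic to an i.i.d. sequence. A system generated by an increasing sequence of such factors is isomorphic to an i.i.d. sequence, possibly of infinite entropy. They apply to $\big((Q_{i,k})_{k\ge1}\big)_i$. By the law of large numbers, $(Q_{i,k})_{k\ge1}$ determines $Z_i$. □

## 4. A Weakly Associated Series with Hidden Memory

Assume that (1) fails. We may replace $\lambda_k$ by $\min(\lambda_k,1)$. By monotonicity, $\sum_k2^{-k}\log(1/\lambda_{2^k})<\infty$. Entropies in this section are in bits.

### 4.1. Parameters and Noise

Put $p_*=\min(p,1-p)$, $c_0=2^{-64}/20$, and
$$\gamma_k=32^{-k}\lambda_{2^k},\qquad \beta_k=8^{-k-2}\gamma_{k+2}^2,\qquad D_k=\lceil2^{k+4}\beta_k^{-2}\rceil .$$
Then $\sum_k2^{-k}\log_2D_k<\infty$. Choose $j_0\ge3$, and then an integer $L$, such that
$$\sum_{k\ge j_0}2^{-k}\log_2D_k\le\frac12,\qquad \eta:=4^{1-j_0}\le\frac{p_*c_0^2}{8},\qquad L\ge\frac{20}{pc_0^2},\qquad L^2\ge\frac{8^{j_0+1}}{\gamma_{j_0+1}^2}. \tag{7}$$
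Redefine $\beta_k=1$ for $k<j_0$. The sequence $(\beta_k)$ is nonincreasing, and
$$L^{-2}4^k\beta_{k-2}\le2^{-k}\gamma_k^2\qquad(k\ge j_0). \tag{8}$$
None of these constants depends on $n$. For large $n$, let $N=2^r$ be the power of two in $[\log^2n,2\log^2n)$, so that $r>j_0$.

Let $\mathbb F=\{0,1\}^8$, with addition modulo two. A random element of $\mathbb F^m$ is *$\beta$-biased* if every nontrivial character has mean at most $\beta$ in absolute value. We need two standard existence results.

**Lemma 4.** *(a) For $k\ge j_0$, there is a $\beta_k$-biased law on $\mathbb F^{2^k}$ with at most $D_k$ atoms. (b) There is a law on $\mathbb F^N$ with at most $2^{6N}$ atoms under which any $5N/8$ coordinates are independent and uniform.*

### 4.2. The Construction

All random inputs below are independent.

*Blocks.* A block is an interval of $N$ sites. Its *windows* of scale $k$, for $j_0\le k\le r$, are the $N2^{-k}$ consecutive subintervals of length $2^k$ that partition it. Each window $w$ carries a noise $b_w\in\mathbb F^w$, extended by zero outside $w$. Its law is that of Lemma 4(a) if $k<r$, and that of Lemma 4(b) if $k=r$. The unknown parameter is a list $\theta=(\theta_1,\dots,\theta_{n^3})$ of elements of $\mathbb F^N$. A block with index $d$ has *content* $\theta_d+\sum_wb_w$.

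*The hidden sequence.* Give each $t\in\mathbb Z$ a uniform label $\zeta_t\in[0,1]$ and a uniform index $d_t\in\{1,\dots,n^3\}$. A block with index $d_t$ and its own noises starts at $t$ if $\zeta_t$ is the largest label in $[t-N/8,t+N/8]$. Each site has eight cells, numbered $0,\dots,7$. For $0\le u<N$, coordinate $u$ of the content is written at site $t+u$, in cell $\lfloor8u/N\rfloor$. Starting points are more than $N/8$ apart, so no cell is used twice. The remaining *free* cells receive independent uniform elements of $\mathbb F$. Let $W_i\in\mathbb F^8$ be the vector of cells at site $i$. By Lemma 4(b), any $5N/8$ of the $W_i$ are independent and uniform.

*Switches.* For $k\ge j_0$, each interval of $2^k$ sites of $\mathbb Z$ carries $4^k$ switches. Such a switch equals $+1$ or $-1$ with probability $\gamma_k$ each, and $0$ otherwise. Put $s_i=1$ if some switch covering $i$ equals $+1$. Otherwise, put $s_i=-1$ if some switch covering $i$ equals $-1$, and $s_i=0$ if none does. Then
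$$\mathbb P(s_i\ne0)\le\sum_{k\ge j_0}2\cdot8^k\gamma_k\le\eta .$$

*The observed sequence.* Fix a set consisting of $2^{64}-1$ points of $(0,1/L)$ and the point $1-1/L$. Let $x$ be a bijection from $\mathbb F^8$ onto this set, and put $w_*=x^{-1}(1-1/L)$. With $\xi_i$ uniform on $\{0,\dots,L-1\}$, define
$$Z_i=\begin{cases}1&\text{if }s_i=1,\\ (\xi_i+x(W_i))/L&\text{if }s_i=0,\\ 0&\text{if }s_i=-1.\end{cases}$$
This sequence is stationary, and it is nondecreasing in every switch and every $\xi_i$. Its range $\mathcal S$ is finite and does not depend on $n$, $\theta$ or $x$.

**Lemma 5.** *For every $\theta$ and $x$, the sequence $(Z_i)$ belongs to $\mathcal A(\lambda,\mathcal S)$.*

**Lemma 6.** *For all large $n$ and every $\theta$ and $x$, $\ \mathsf H(W_{n+1}\mid Z_1,\dots,Z_n)\le60$.*

### 4.3. Proof of Theorem 3

Let $\mathcal F=\sigma(Z_i:n-R'<i\le n)$. This field is generated by the states $s_i$ at these sites and by the pairs $(\xi_i,W_i)$ at those with $s_i=0$. It does not depend on $x$. For fixed $\theta$, the variables $s_{n+1},\xi_{n+1},W_{n+1}$ are independent given $\mathcal F$. Let $\pi$ be the conditional law of $W_{n+1}$, and let $(a_-,a_0,a_+)$ be that of $s_{n+1}$. The latter is a function of the states alone, and does not involve $\theta$.

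Give $\theta$ the uniform prior. Expectations below include this prior.

*The next symbol is predictable when $\theta$ is known.* Put $u=2^{-64}$ and $\tau=\sum_w(u-\pi(w))_+=\sum_w(\pi(w)-u)_+$. Then
$$64-\mathsf H(\pi)\le\sum_{\pi(w)>u}\big[(\pi(w)-u)+u\big]\log_2\frac{\pi(w)}u\le(64+\log_2e)\,\tau .$$
Lemma 6 gives $\mathbb E\tau\ge1/20$. We can therefore choose $w_*$, and $x$ accordingly, so that
$$\mathbb E(u-\pi(w_*))_+\ge c_0. \tag{9}$$

*The data do not reveal this.* With probability at least $1-(n+N)^2/n^3$, the blocks meeting $\{1,\dots,n+1\}$ have distinct indices. Given this event, $W_1,\dots,W_{n+1}$ are independent and uniform under the prior, and independent of $(s,\xi)$.

Let $\widehat\pi\in[0,1]$ be any $\mathcal F$-measurable function of $(s,\xi,W_1,\dots,W_n)$ not involving $\theta$. Then
$$o(1)=\mathbb E\big[(u-\widehat\pi)_+(u-\mathbb 1\{W_{n+1}=w_*\})\big]=\mathbb E\big[(u-\widehat\pi)_+(u-\pi(w_*))\big].$$
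The right side is at least $\mathbb E(u-\pi(w_*))_+^2-\mathbb E|\widehat\pi-\pi(w_*)|$. By (9), uniformly in $\widehat\pi$,
$$\mathbb E|\widehat\pi-\pi(w_*)|\ge c_0^2-o(1). \tag{10}$$

*An ES forecast would reveal it.* The event $E=\{a_-+a_+\le p_*/2\}$ fails with probability at most $2\eta/p_*$. On $E$, the upper tail of mass $p$ of $Z_{n+1}$ consists of the atom at 1, of
$$\kappa=\lfloor L(p-a_+)/a_0\rfloor\ge pL/4$$
whole intervals $(i/L,(i+1)/L)$, and of part of one more. Hence, on $E$,
$$p\,CES_{n,R'}=e_0+\frac{a_0}{L^2}\Big(\kappa\sum_w\pi(w)x(w)+\vartheta\Big),\qquad 0\le\vartheta\le1,$$
where $e_0$ is a known function of $(a_-,a_0,a_+)$. Also $|\sum_w\pi(w)x(w)-\pi(w_*)|\le1/L$.

Given an estimator $T_n$, let $\widehat\pi$ be $L^2(pT_n-e_0)/(a_0\kappa)$, truncated to $[0,1]$, on $E$, and zero elsewhere. Since $a_0\ge1/2$ on $E$,
$$\mathbb E|\widehat\pi-\pi(w_*)|\le8L\,\mathbb E|T_n-CES_{n,R'}|+\frac5{pL}+\frac{2\eta}{p_*}.$$
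By (7), the last two terms sum to at most $c_0^2/2$. With (10) and Lemma 5, this proves the first assertion with $c=c_0^2/(16L)$.

Finally, fix $R$. Once $R+1\le5N/8$, the law of $(Z_{n-R+1},\dots,Z_{n+1})$ does not depend on $\theta$, so $CES_{n,R}$ is itself an estimator. The bound just proved applies to it. Stationarity and $n\to\infty$ give the second assertion. □

**Remark 1.** Atoms are not the cause of the lower bound. Add to each $Z_i$ an independent uniform variable on $[0,\delta]$, with $\delta$ smaller than $c/2$ and than the spacing of $\mathcal S$. Weak association and the covariances at nonzero lags are preserved, and the conditional densities become bounded. Each target moves by at most $\delta$, so the lower bounds hold with $c/2$.

## 5. Conclusions

For quasi-associated series with compact range and equicontinuous predictive laws, condition (1) decides whether a covariance bound yields a uniform guarantee for the expected shortfall given the whole past. The estimation term in (5) needs only summable covariances. The threshold comes entirely from the information carried by the remote past.

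Three questions remain open. We have not determined the best power of $\log n$ under exponential decay. We do not know whether Theorem 3 holds under association in the full sense of [17], where $I$ and $J$ may overlap. We also do not know whether (1) is necessary in Theorem 4.

## Appendix A

**Proof of Lemma 1.** Since $K$ is 1-Lipschitz,
$$\sum_c|\varphi_c(z)-\varphi_c(z')|\le2\sum_c\big|K(\|z-z_c\|/h)-K(\|z'-z_c\|/h)\big|\le\Lambda\|z-z'\|.$$
For finite $I$, the probability $\mathbb P(A\mid Z)$ is a sum of products $\prod_{i\in I}\varphi_{c_i}(Z_i)$ over a set of words. Changing one argument at a time shows that it is a $\Lambda$-Lipschitz function of $Z_I$. The same holds for $B$, and the two events are independent given $Z$. Apply (2). Infinite index sets follow by approximation. □

**Proof of Lemma 2.** Define
$$g_0=1,\qquad m_j=\Big\lfloor\frac{\psi(g_j)}{8\log q}\Big\rfloor,\qquad g_{j+1}=2g_j+m_j .$$
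Then $2g_j\le g_{j+1}\le3g_j$.

*Growth of $g_j$.* Since $\psi$ is nondecreasing, $\Psi(g_i)-\Psi(g_{i-1})\le2\psi(g_i)/g_i$. If $g_j\le R<g_{j+1}$, it follows that $\Psi(R)\le2\sum_{i<j}\psi(g_i)/g_i+4$. Using $\log(1+t/2)\ge t/3$ on $[0,1]$ and $\sum_i1/g_i\le2$, we get
$$\log\frac{g_j}{2^j}\ge\frac13\sum_{i<j}\frac{m_i}{g_i}\ge\frac13\Big(\frac{\Psi(R)-4}{16\log q}-2\Big).$$
Therefore
$$\frac{2^j}{g_j}\le3\exp\Big(-\frac{\Psi(R)}{48\log q}\Big). \tag{A1}$$

*The middle of an interval.* Split an interval of length $g_{j+1}$ into a left, a middle and a right part, of lengths $g_j$, $m=m_j$ and $g_j$. Denote the corresponding words by $Q_{\rm l},Q_{\rm m},Q_{\rm r}$, and all the remaining variables by $Q_{\rm out}$. Suppose that $m\ge1$, so that $\lambda_{g_j}\le q^{-8m}$. For a word $b$, put $p_b=\mathbb P(Q_{\rm m}=b)$ and $\pi_b=\mathbb P(Q_{\rm m}=b\mid Q_{\rm out})$. Applying (6) with $A=\{\pi_b>p_b\}$ gives
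$$\mathbb E|\pi_b-p_b|\le2\Lambda^2mq^{-8m}.$$
The function $-t\log t$ is $\frac12$-Hölder on $[0,1]$ with constant one, because its derivative has $L^2$ norm one. Summing over the $q^m$ words, we obtain
$$\mathsf I(Q_{\rm m};Q_{\rm out})\le q^m(2\Lambda^2mq^{-8m})^{1/2}\le2\Lambda,\qquad \frac m2\sum_b\mathbb E|\pi_b-p_b|\le\Lambda^2. \tag{A2}$$
The two final bounds also hold when $m=0$.

*Information.* Let $u_j$ be the mutual information between an interval of length $g_j$ and its complement in $\mathbb Z$. By the chain rule,
$$u_{j+1}=\mathsf I(Q_{\rm m};Q_{\rm out})+\mathsf I(Q_{\rm l};Q_{\rm out}\mid Q_{\rm m})+\mathsf I(Q_{\rm r};Q_{\rm out}\mid Q_{\rm m},Q_{\rm l})\le2\Lambda+2u_j .$$
As $u_0\le\log q$, we have $u_j\le2^j(\log q+2\Lambda)$.

Let $\alpha_R$ be the entropy difference in the statement. It is nonincreasing in $R$, and, as in [9],
$$\sum_{i=0}^{g_j-1}\alpha_i=\mathsf I\big(Q_1,\dots,Q_{g_j};(Q_i)_{i\le0}\big)\le u_j .$$
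Thus $\alpha_R\le u_j/g_j$ when $g_j\le R$, and (A1) proves the first assertion.

*Coupling.* Let $\rho_0$ be the law of $Q_1$, and let $\rho_{j+1}=\rho_j\otimes\mathrm{Law}(Q_{\rm m})\otimes\rho_j$. Let $t_j$ be the expected optimal transport cost, for the unnormalized Hamming distance, between $\rho_j$ and the law of an interval of length $g_j$ given its complement.

Given $Q_{\rm out}$, couple the middle part, then the left part, then the right part, each optimally given what precedes it. The middle part costs at most $\Lambda^2$ on average, by (A2). Each other part costs at most $t_j$ on average, by convexity of the transport cost. Hence $t_{j+1}\le2t_j+\Lambda^2$ and $t_j\le2^j(1+\Lambda^2)$.

By convexity again, the law of $(Q_1,\dots,Q_{g_j})$ given any part of the past is, on average, within $2t_j/g_j$ of the unconditional law in normalized Hamming transport distance. Under (1), this tends to zero by (A1). The sequence is also ergodic, by (6) and $\lambda_g\to0$. This is the very weak Bernoulli property. □

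**Proof of Lemma 3.** Put $P(\mathbf c,c)=\mathbb E\widehat P(\mathbf c,c)=\mathbb P(\mathbf Q_n=\mathbf c,Q_{n+1}=c)$ and $P(\mathbf c)=\sum_cP(\mathbf c,c)$. The summands of $\widehat P(\mathbf c,c)$ are $\Lambda$-Lipschitz and lie in $[0,1]$. Bound their covariances by one at lags up to $R$, and by (2) at larger lags. This gives
$$\mathrm{Var}\,\widehat P(\mathbf c,c)\le\sigma^2:=\frac{(R+1)^2(1+\Lambda^2\lambda_1)}{n-R}.$$
Let $\tau_{\mathbf c}\le1$ be the total variation distance between $\widehat\mu_{\mathbf c}$ and $\mu_{\mathbf c}$. Then $P(\mathbf c)\tau_{\mathbf c}\le\sum_c|\widehat P(\mathbf c,c)-P(\mathbf c,c)|$. By convexity and the Cauchy–Schwarz inequality,
$$\mathbb E\mathcal W(\widehat\nu,\bar\nu)\le\Delta\sum_{\mathbf c}\mathbb E[\varphi_{\mathbf c}(X_n)\tau_{\mathbf c}]\le\Delta\sum_{\mathbf c}\big(P(\mathbf c)\,\mathbb E\tau_{\mathbf c}\big)^{1/2}\le\Delta q^R(q\sigma)^{1/2}. \qquad\square$$

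**Proof of Lemma 4.** (a) Put $m=2^k$ and draw $D_k$ independent uniform points of $\mathbb F^m$. By Hoeffding's inequality, their empirical law fails to be $\beta_k$-biased with probability at most $2^{8m}\cdot2e^{-8m}<1$.

(b) This is the Gilbert–Varshamov argument. Fewer than $2^N2^{5N}$ nontrivial characters depend on at most $5N/8$ coordinates. Each is trivial on the span of $6N$ independent uniform vectors with probability $2^{-6N}$. Hence there is a span on which none is trivial. Take the uniform law on it. □

**Proof of Lemma 5.** We first bound the covariances. For $i\ne0$, the variables $Z_0$ and $Z_i$ are independent given the switches that cover both sites, because $W_0$ and $W_i$ are independent. Their conditional means lie in $[0,1]$ and are constant on the event that all these switches vanish. Therefore
$$|\mathrm{Cov}(Z_0,Z_i)|\le\sum_{k\ge j_0,\ 2^k>|i|}2\cdot8^k\gamma_k,\qquad \sum_{|i|\ge t}|\mathrm{Cov}(Z_0,Z_i)|\le\sum_{k\ge j_0,\ 2^k>t}4\cdot16^k\gamma_k\le\lambda_t .$$

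It remains to prove weak association. Fix disjoint finite $I,J$ and bounded nondecreasing functions $f$ and $g$. We abbreviate $f(Z_I)$ and $g(Z_J)$ to $f$ and $g$.

*Step 1: the positions of the blocks create no covariance.* Let $\mathcal E$ be generated by the labels and indices, and put
$$T_I=\{t:|I\cap[t,t+N)|>5N/8\}.$$
Given $\mathcal E$, a block starting outside $T_I$ fills its cells in $I$ exactly as if they were free. Thus $\mathbb E[f\mid\mathcal E]$ depends only on the labels and indices within $N/8$ of $T_I$. The same holds for $g$ and $T_J$.

If $t\in T_I$ and $t'\in T_J$, then $5N/4<N+|t-t'|$, because $I$ and $J$ are disjoint. Hence $|t-t'|>N/4$, and the two conditional means are independent. It suffices to prove that $\mathrm{Cov}(f,g\mid\mathcal E)\ge0$. From now on, $\mathcal E$ is fixed.

*Step 2: a martingale decomposition.* Only finitely many blocks meet $I\cup J$. For a window $w$ of scale $j$ in one of them, let
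$$w=v_j\subset v_{j+1}\subset\dots\subset v_r$$
be the windows of that block that contain it. Reserve for $w$ one switch on each $v_k$, and let $o_w$ be the vector of these switches. An interval of length $2^k$ is a window of at most eight blocks, and it contains at most $2^k$ windows of each. Since $8\cdot2^k\le4^k$, all reserved switches can be taken distinct.

Reveal the inputs in the following order. First come the free cells of $I\cup J$, one at a time. Next come the pairs $(b_w,o_w)$, block by block, and by decreasing scale within each block. Last come all the $\xi_i$ and all unreserved switches together.

The covariance is the sum, over these steps, of the expected products of the martingale increments of $f$ and $g$. A free cell affects at most one of $f,g$, and contributes zero. The last step contributes a nonnegative amount, because independent variables are associated [17]. We show that each pair $(b_w,o_w)$ also contributes a nonnegative amount.

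*Step 3: the gain from the switches.* Fix $w$, of scale $j$. By symmetry, assume that $J$ has at most $N/2$ sites in its block. Condition on all previously revealed inputs except the noises of this block. Let $y\in\mathbb F^N$ be the sum of $\theta_d$ and of the previously revealed noises of this block. These include $b_{v_{j+1}},\dots,b_{v_r}$.

Let $F(u,o)$ and $G(u,o)$ be the means of $f$ and $g$ when $y+b_w=u$ and $o_w=o$, with all later inputs averaged out. Let $\mathbf 1_k$ be the value of $o_w$ in which the switch on $v_k$ is $1$ and the others are $0$. Put
$$A_k(u)=F(u,\mathbf 1_k)-F(u,-\mathbf 1_k),\qquad B_k(u)=G(u,\mathbf 1_k)-G(u,-\mathbf 1_k).$$
By monotonicity, $0\le A_j\le\dots\le A_r$, and likewise for $B_k$. A nonzero switch erases the hidden values that it covers, so $A_k$ and $B_k$ do not depend on the coordinates of $u$ in $v_k$. Moreover, $G$ and $B_k$ depend on $u$ only through its coordinates in $J$.

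Fix $y$ and decompose the covariance of $F(y+b_w,o_w)$ and $G(y+b_w,o_w)$ by conditioning on $o_w$. If $o_w\ne0$, neither function depends on $b_w$. The mean conditional covariance is therefore $\mathbb P(o_w=0)\,C(y)$, where
$$C(y)=\mathrm{Cov}_{b_w}\big(F(y+b_w,0),G(y+b_w,0)\big).$$
The conditional means are nondecreasing functions of the independent components of $o_w$. Condition on all components except the one on $v_k$, use association, and retain only the case in which those components vanish. This bounds the covariance of the conditional means below by $\mathbb P(o_w=0)\gamma_k^2A_k(y)B_k(y)$, for each $k$. As $\sum_{k\ge j}2^{-k}\le1$, the contribution of the pair is at least
$$\mathbb P(o_w=0)\Big\{\sum_{k=j}^r2^{-k}\gamma_k^2\,\mathbb E[A_k(y)B_k(y)]-\mathbb E|C(y)|\Big\}. \tag{A3}$$

*Step 4: the loss from the noise.* Changing $W_i$ moves $Z_i$ only when $s_i=0$, and then only within $[\xi_i/L,(\xi_i+1)/L]$. Average over $\xi_i$ and telescope. The mean of $f$ changes by at most $1/L$ times the increment of $f$ as $Z_i$ goes from 0 to 1. That increment is at most the effect of turning a switch on $w$ from $-1$ to $+1$. Summing over the sites of $w$ gives
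$$\mathrm{osc}_wF(\cdot,0)\le2^jA_j/L,\qquad \mathrm{osc}_wG(\cdot,0)\le2^jB_j/L, \tag{A4}$$
where $\mathrm{osc}_w$ is the oscillation in the coordinates of $w$, with the others fixed.

Let $M_k$ denote uniform averaging over the coordinates in $v_k$, and put $S_kU(u)=\mathbb EU(u+b_{v_k})$. By Parseval's identity, if $S$ is convolution with a $\beta$-biased law on $\mathbb F^{v_k}$, then
$$M_k|SU-M_kU|\le\beta\,\mathrm{osc}_{v_k}U. \tag{A5}$$
By Lemma 4(b), $S_rU=M_rU$ whenever $U$ depends only on the coordinates in $J$. Define
$$U_j=L2^{-j}\,S_j\big|G(\cdot,0)-M_jG(\cdot,0)\big| .$$
By (A4), $|C(y)|\le L^{-2}4^jA_j(y)U_j(y)$. We claim that, for $k=j$,
$$0\le U_k\le B_k,\qquad M_kU_k\le\beta_{k-1}B_k. \tag{A6}$$
The first bound follows from (A4), and it implies the second when $j=j_0$. If $j>j_0$, the noises of the two halves of $w$ have not yet been revealed, and their sum is $\beta_{j-1}$-biased on $\mathbb F^w$. Thus $G(\cdot,0)$ is the convolution of their law with the function obtained by averaging out only the other later inputs. The argument for (A4) applies to that function too, so (A5) proves the claim.

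For $j\le k<r$, define
$$U_{k+1}=|S_{k+1}U_k-M_{k+1}U_k| .$$
We have $0\le U_k\le B_{k+1}$, and $B_{k+1}$ does not depend on the coordinates in $v_{k+1}$. Hence (A5) propagates (A6) to every $k<r$. Each $U_k$ depends only on the coordinates in $J$, so $U_r=0$ if $j<r$. Also, $M_{k+1}U_k=M_{k+1}M_kU_k\le\beta_{k-1}B_{k+1}$, and therefore
$$S_{k+1}U_k\le\beta_{k-1}B_{k+1}+U_{k+1}.$$

Put $y_j=y$ and $y_{k+1}=y_k-b_{v_{k+1}}$, so that $y_{k+1}$ is independent of $b_{v_{k+1}}$. The vectors $y$, $y_k$ and $y_{k+1}$ agree outside $v_{k+1}$. Consequently,
$$\begin{aligned}\mathbb E[A_k(y_k)U_k(y_k)]&\le\mathbb E[A_{k+1}(y_{k+1})\,S_{k+1}U_k(y_{k+1})]\\&\le\beta_{k-1}\mathbb E[A_{k+1}(y)B_{k+1}(y)]+\mathbb E[A_{k+1}(y_{k+1})U_{k+1}(y_{k+1})].\end{aligned}$$
Iterating this inequality yields
$$\mathbb E|C(y)|\le L^{-2}4^j\sum_{k=j}^r\beta_{k-2}\,\mathbb E[A_k(y)B_k(y)].$$
When $j=r$, the same bound follows directly from $U_r=M_rU_r\le\beta_{r-1}B_r$. By (8), expression (A3) is nonnegative. This proves weak association, and with it (H1). □

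**Proof of Lemma 6.** A block starts at a given site with probability $\rho=1/(N/4+1)$. The starting points and indices of the blocks meeting $\{1,\dots,n\}$ have total entropy
$$O\big(n(\log N+\log n)/N\big)=o(n),$$
by subadditivity over sites. Given them, the $8N$ bits of a block have entropy at most $6N+N/2$, by Lemma 4 and (7). The expected number of blocks contained in $\{1,\dots,n\}$ is $\rho(n-N+1)$. Hence, uniformly in $\theta$,
$$\mathsf H(W_1,\dots,W_n)\le64n-\tfrac32N\rho(n-N+1)+o(n)=(58+o(1))\,n .$$

Let $V_i=W_i$ if $s_i=0$, and let $V_i$ be a blank symbol otherwise. Since $W$, $s$ and $\xi$ are independent,
$$\mathsf H(W_i\mid Z_1,\dots,Z_{i-1})=\mathsf H(W_i\mid s,V_1,\dots,V_{i-1})\le\mathsf H(V_i\mid s,V_1,\dots,V_{i-1})+64\eta .$$
By stationarity, the left side is at least $\mathsf H(W_{n+1}\mid Z_1,\dots,Z_n)$ for each $i\le n$. Average over $i$, and use $\mathsf H(V_1,\dots,V_n\mid s)\le\mathsf H(W_1,\dots,W_n)$ and $64\eta\le1$. This gives
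$$\mathsf H(W_{n+1}\mid Z_1,\dots,Z_n)\le59+o(1). \qquad\square$$
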